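\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Cut-Locus Flux and Closure Error in\\ Uncertainty Propagation on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ye, Jayaraman and Chirikjian gave short-time equations for the mean and covariance of a diffusion on a unimodular matrix Lie group. We show that these equations omit a flux through the cut locus, and we compute it. The corrected equations are exact for smooth, rapidly decreasing densities on non-resonant semidirect products of a compact group and an exponential solvable group. This class contains $SO(n)$, $SE(n)$ and non-unimodular groups, and the noise may depend on the state. Within the class, the flux vanishes for all such solutions if and only if the group is simply connected. On exponential groups, with bounded coefficients and an initial law having all exponential moments, the equations hold for all time. We also bound the error of moment closure on an arbitrary connected Lie group. For analytic coefficients, a deterministic initial state, a fixed horizon and a fourth-moment bound, closure at order $2n$ with noise level $\varepsilon$ has error at most $(Cn\varepsilon^2)^{n+1}$ whenever $n\varepsilon^2$ is small. A suitable $n$ gives error $e^{-c/\varepsilon^2}$. Both rates are sharp up to the constants.
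\end{abstract}

\begin{IEEEkeywords}
Uncertainty propagation, Lie group, Fokker-Planck equation, cut locus, moment closure
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{B}{etween} two measurements, a filter must predict how the mean and covariance of the state evolve. When the state is an attitude or a pose, both quantities are defined through the logarithm of a Lie group. The logarithm is usually discontinuous, and a nondegenerate diffusion carries probability to its discontinuities at every positive time. This paper determines the effect on the propagation equations, and the accuracy with which a finite system of equations can follow the true mean and covariance.

Extended and unscented Kalman filters on Lie groups predict by linearization or by sigma points \cite{barrau,bourmaud,brossard}. Ye, Jayaraman and Chirikjian \cite{YJC} instead re-center the Fokker-Planck equation (FPE) at the mean and integrate by parts. Their main result, \cite[Theorem 4 and Corollary 4.1]{YJC}, is a system of equations for the mean and all moments. It is stated as exact for a short time, for state-independent noise, on unimodular matrix groups with a surjective exponential map. Ye and Chirikjian \cite{YC} later obtained the same mean and covariance equations as an approximation, and noted that noise violates the support assumption in that derivation. Arnaudon, B\'en\'efice and Giremus \cite{ABG} proved an exact equation for the mean of the process stopped on leaving a small ball. These works do not compute the term that the unstopped process requires.

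Cut-locus terms are known in two neighboring problems. The radial part of Riemannian Brownian motion contains a local time on the cut locus \cite{kendall,CKM}. The Hessian of the Fr\'echet function contains an integral over the cut locus \cite{HH,HLW}; see also \cite{QYY}. The last term of our flux (\ref{eq:flux}) and the last term of our matrix (\ref{eq:A}) are the counterparts of these two. Global existence and uniqueness of the group mean is known for several triangular matrix groups \cite{PA} and for free nilpotent groups \cite{clausel}; see also \cite{lawson}.

For the truncated equations, \cite{YJC} gives a second-order formula and leaves its error open. The second-order equations of \cite{ABG} come with a remainder $O(t^2)$. Expansions of higher fixed order have been derived for correlated poses \cite{poses}. In Euclidean space, Grima \cite{grima} compares moment closures with the system-size expansion, and Kurisaki \cite{kurisaki} obtains finite systems for the small-noise expansion of cumulants at each fixed order. Bounds that are explicit in the truncation order are known for Carleman linearization of deterministic systems \cite{FP}.

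We keep the re-centering method of \cite{YJC} and prove four results.
\begin{enumerate}
\item Theorem \ref{thm:exact} gives exact equations, including the flux, for regular solutions of the FPE on admissible groups (both notions are defined in Section \ref{sec:back}). The group need not be unimodular, and the noise may depend on the state. With Proposition \ref{prop:bundle}, the mean and covariance equations cover $SO(n)$, $SE(n)$ and their tangent and cotangent bundle groups, which are the examples listed in \cite{YJC}.
\item Theorem \ref{thm:top} shows that, among admissible groups, the equations of \cite{YJC} are exact precisely on the simply connected ones. They fail on $SO(3)$ at arbitrarily small times, and they hold on the unit quaternions.
\item Theorem \ref{thm:global} removes the short-time restriction on every exponential group, for bounded coefficients and initial laws with all exponential moments.
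\item Theorem \ref{thm:closure} bounds the small-noise closure error on any connected Lie group, with constants independent of the order, under analyticity and a moment bound. This gives exponential accuracy, which Proposition \ref{prop:sharp} shows to be the best possible for a local method.
\end{enumerate}

Section \ref{sec:back} fixes the setting and Section \ref{sec:prop} states the general results. Section \ref{sec:rot} treats rotations, and Section \ref{sec:concl} concludes. The longer proofs are collected in the Appendix.

\section{Background}\label{sec:back}

\subsection{Lie group notation}

Let $G$ be a connected Lie group of dimension $N$, written in matrix notation. A basis $e_1,\dots,e_N$, taken to be orthonormal, identifies its Lie algebra $\fg$ with $\R^N$. Repeated coordinate indices are summed, and $\sym(M)=M+M^T$. Let $|g|$ be the right-invariant Riemannian distance from the identity $e$ to $g$. Then $|gg'|\le|g|+|g'|$ and $\|\Ad(g)^{\pm1}\|\le e^{C|g|}$. The constant $C$ may change from line to line. A function $u$ is \emph{rapidly decreasing} if $e^{c|g|}u(g)$ is bounded for every $c$.

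We use the invariant vector fields
\[
X_iu(g)=\frac{d}{d\tau}\Big|_{\tau=0}u(\exp(\tau e_i)g),\qquad
Y_iu(g)=\frac{d}{d\tau}\Big|_{\tau=0}u(g\exp(\tau e_i)),
\]
which are $-E^l_i$ and $E^r_i$ in \cite{YJC}. In exponential coordinates, $X_i=(J_l^{-1}e_i)\cdot\nabla$ and $Y_i=(J_r^{-1}e_i)\cdot\nabla$, where
\begin{equation}\label{eq:F}
J_l^{-1}=F(\ad_x),\qquad J_r^{-1}=F(-\ad_x)=J_l^{-1}+\ad_x,\qquad F(z)=\frac{z}{e^z-1}.
\end{equation}
Integrals are taken against the left Haar measure $dg=|J|\,dx$, with $|J|=|\det J_r|$. For this measure, $\dv X_i=0$, $\dv Y_i=-\tr\ad_{e_i}$ and $d(g\mu)=dg/\det\Ad(\mu)$.

\subsection{Admissible groups and their logarithm}

A Lie group $S$ is \emph{exponential} if $\exp:\fs\to S$ is a diffeomorphism. By the Dixmier--Saito theorem \cite{dixmier}, this holds exactly when $S$ is simply connected and solvable and no $\ad_x$ has a nonzero purely imaginary eigenvalue. Connected normal subgroups of $S$ are closed and exponential, and the quotients by them are exponential.

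Let $G=K\ltimes S$, with $K$ compact and connected and $S$ exponential. Either factor may be trivial. Choose the inner product to be $\Ad(K)$-invariant with $\fk\perp\fs$, and write $x=x_K+x_S$. Let $D_K\subset\fk$ be the open region bounded by the tangent cut locus of $e$ in $K$. Its intersection with the Lie algebra of a maximal torus is the open Voronoi cell of the kernel of $\exp$ there \cite{sakai}. Thus $D_K$ is bounded and $\Ad(K)$-invariant, and it is convex by Kostant's convexity theorem \cite{kostant}. Put
\[
D=D_K+\fs,\qquad \delta(x)=2\pi-\|\ad_{x_K}|_\fk\|.
\]
We have $\delta>0$ on $D$, because no conjugate point precedes the cut point. If $K$ is simply connected, the cut locus is the first conjugate locus \cite{crittenden}, so that $D=\{\delta>0\}$.

We call $G$ \emph{admissible} if it satisfies the non-resonance condition
\begin{equation}\label{eq:nonres}
\|\ad_y|_\fs\|<2\pi\qquad\text{for all } y\in\overline{D}_K.
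\end{equation}
All compact connected groups and all exponential groups are admissible. For $K=SO(n)$ with its standard metric, $\overline D_K$ consists of the matrices whose rotation angles are at most $\pi$. Hence $SE(n)$, the non-unimodular similarity group $Sim(n)$, and the tangent and cotangent bundle groups of $SO(n)$ and $SE(n)$ for $n\le3$ are admissible.

Let $\nu$ be the outer unit normal of $\partial D$, defined almost everywhere. Let $d\sigma$ be $|J|$ times the surface measure of $\partial D$.

\begin{lemma}\label{lem:log}
Let $G$ be admissible.
\begin{enumerate}
\item[(a)] The exponential maps $D$ diffeomorphically onto an open set of full measure; its inverse is denoted by $\log$. On $\overline D$ we have $|x|\le Ce^{C|\exp x|}$.
\item[(b)] On $\overline D$ we have $|J|\le C\delta^2e^{C|\exp x|}$, and $|J|>0$ where $\delta>0$.
\item[(c)] If $\varphi$ is a polynomial and $Z$ is a product of $l$ of the fields $X_i,Y_i$, then $|Z\varphi|\le C(1+|x|)^C\delta^{-l}$ on $D$.
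\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:log}.
\end{proof}

\begin{remark}\label{rem:jet}
Unimodularity and surjectivity of $\exp$ do not guarantee that a mean can be defined. Let $G$ be the unimodular matrix group of unit quaternions with coefficients in $\R[\zeta]/(\zeta^4)$, that is, the group of $3$-jets of curves in $SU(2)$. Every element whose constant term differs from $-1$ is an exponential. Elements with constant term near $-1$ have the form $-\exp y$, with $y=\sum y_i\zeta^i$ purely imaginary and $y_0$ small. If $y=\zeta^lz$ with $z_0\ne0$, then $-\exp y=\exp(y+\pi z/|z|)$, so $\exp$ is surjective. For $y_0\neq0$, the only logarithms are $y+m\pi y/|y|$ with $m$ odd. The coefficient of $\zeta^3$ in $y/|y|$ is a nonzero function of $(y_0,y_1)$, homogeneous of degree $-3$ in $y_0\in\R^3$, plus $O(|y_0|^{-2})$. So no branch of the logarithm is locally integrable.
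\end{remark}

\subsection{Stochastic differential equations and regular solutions}

We study the Stratonovich equation
\begin{equation}\label{eq:sde}
dg\,g^{-1}=h(g,t)\,dt+H(g,t)\circ dW,
\end{equation}
where $h$, $H$ and their derivatives in $g$ are continuous. Equations for $g^{-1}dg$ reduce to this form under $g\mapsto g^{-1}$, as in \cite{YJC}. The generator and the FPE are
\begin{equation}\label{eq:fpe}
\cL=b_iX_i+\tfrac12a_{ij}X_iX_j,\qquad
\partial_tf=-X_i\big(b_if-\tfrac12X_j(a_{ij}f)\big),
\end{equation}
with $a=HH^T$ and $b_i=h_i+\frac12H_{jl}X_jH_{il}$.

A probability density $f$ that solves (\ref{eq:fpe}) classically on $G\times(0,T)$ is a \emph{regular solution} if two conditions hold locally uniformly in $t$. First, $f$, $X_if$ and $X_iX_jf$ are rapidly decreasing. Second, $a$, $b$ and their $X$-derivatives up to order two are $O(e^{C|g|})$. We say that $f$ \emph{starts at $e$} if $\sup_{|g|\ge r}e^{c|g|}f(g,t)\to0$ as $t\downarrow0$, for all $r,c>0$.

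For Brownian motion ($h=0$, $H=I$), the density is positive. It and each of its $X$-derivatives are bounded by $Ct^{-C}e^{Ct-|g|^2/(Ct)}$ \cite[Ch.~III]{robinson}. It is therefore a regular solution starting at $e$.

A \emph{mean} of $g_t$ is a point $\mu$ with $\E\log(g_t\mu^{-1})=0$. The \emph{covariance} $\Sigma$ is the second moment matrix of $\log(g_t\mu^{-1})$.

\section{Propagating Uncertainty across the Cut Locus}\label{sec:prop}

We first derive the exact equations and decide when their boundary terms vanish. We then treat long times and truncation.

\subsection{Propagation equations with flux}

In this subsection $G$ is admissible and $f$ is a regular solution.

\subsubsection{Re-centering}
Let $\mu(t)$ be any $C^1$ curve and let $\omega=\dot\mu\mu^{-1}$. The density of $k=g\mu^{-1}$ is $\rho(k,t)=f(k\mu,t)/\det\Ad(\mu)$. A superscript $c$ means that coefficients are evaluated at $(k\mu,t)$. We write $x=\log k$ and $\langle\varphi\rangle=\E\varphi(x)$. The fields $X_i$ commute with right translations, and $\frac{d}{dt}\log\det\Ad(\mu)=\tr\ad_\omega$. Hence
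\begin{equation}\label{eq:rho}
\partial_t\rho=-X_iq_i+\omega_i\dv(\rho Y_i),\qquad q_i=b_i^c\rho-\tfrac12X_j(a^c_{ij}\rho).
\end{equation}
The vector $q$ is the probability current. The modular factor has been absorbed into the divergence, so unimodularity is not needed.

\subsubsection{Integration by parts with a boundary}
Functions on $G$ are evaluated on $\partial D$ through $\exp$.

\begin{lemma}\label{lem:green}
Let $w$ be $\varphi$ or $X_j\varphi$ for a polynomial $\varphi$, and let $V_i$ be $X_i$ or $Y_i$. If $u\in C^1(G)$ and its first $X$-derivatives are rapidly decreasing, then
\[
\int_G\big[(V_iw)u+w\dv(uV_i)\big]\,dk=\int_{\partial D}wu\,\nu_i\,d\sigma,
\]
and each term is absolutely integrable.
\end{lemma}
\begin{proof}
See Appendix \ref{app:green}.
\end{proof}

Define the drift in exponential coordinates, the flux of a polynomial $\varphi$, and a matrix $A$ by
\begin{align}
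\beta&=\cL^cx=J_l^{-1}b^c+\tfrac12(\partial_iJ_l^{-1})\,a^cJ_l^{-T}e_i,\label{eq:beta}\\
\Phi(\varphi)&=\int_{\partial D}\Big[\varphi\;\nu\cdot(q-\rho\omega)+\tfrac12\rho\,\nu^Ta^cJ_l^{-T}\nabla\varphi\Big]d\sigma,\label{eq:flux}\\
A&=\langle J_r^{-1}\rangle-\int_{\partial D}\rho\,x\nu^T\,d\sigma.\label{eq:A}
\end{align}

\begin{theorem}\label{thm:exact}
Let $G$ be admissible and let $f$ be a regular solution.
\begin{enumerate}
\item[(a)] Along every $C^1$ curve $\mu(t)$, every polynomial $\varphi$ satisfies
\begin{equation}\label{eq:moments}
\frac{d}{dt}\langle\varphi\rangle=\langle\cL^c\varphi-\omega_iY_i\varphi\rangle-\Phi(\varphi).
\end{equation}
Along a $C^1$ curve of means,
\begin{align}
A\omega={}&\langle\beta\rangle-\int_{\partial D}\Big[(\nu\cdot q)x+\tfrac12\rho J_l^{-1}a^c\nu\Big]d\sigma,\label{eq:mean}\\
\dot\Sigma={}&\big\langle\sym[(\beta-J_r^{-1}\omega)x^T]+J_l^{-1}a^cJ_l^{-T}\big\rangle\notag\\
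&-\int_{\partial D}\Big[\nu\cdot(q-\rho\omega)\,xx^T+\tfrac12\rho\sym(J_l^{-1}a^c\nu x^T)\Big]d\sigma.\label{eq:cov}
\end{align}
\item[(b)] Through each mean at which $A$ is invertible passes a unique maximal $C^1$ curve of means with $A$ invertible. It can end at a time $t_1<T$ only if $|\mu|+\|A^{-1}\|$ is unbounded as $t\uparrow t_1$.
\item[(c)] If $f$ starts at $e$, exactly one such curve satisfies $\mu(t)\to e$ as $t\downarrow0$. Along it, $A\to I$.
\end{enumerate}
\end{theorem}
\begin{proof}
Multiply (\ref{eq:rho}) by $\varphi(\log k)$ and integrate. Lemma \ref{lem:log}(a) and rapid decrease justify differentiation under the integral. Lemma \ref{lem:green} gives
\begin{align*}
-\int_G\varphi X_iq_i\,dk&=\int_G(X_i\varphi)q_i\,dk-\int_{\partial D}\varphi\,\nu\cdot q\,d\sigma,\\
\int_G(X_i\varphi)q_i\,dk&=\langle\cL^c\varphi\rangle-\frac12\int_{\partial D}\rho\,\nu_ja^c_{ij}X_i\varphi\,d\sigma,\\
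\int_G\varphi\dv(\rho Y_i)\,dk&=-\langle Y_i\varphi\rangle+\int_{\partial D}\varphi\rho\,\nu_i\,d\sigma.
\end{align*}
These identities prove (\ref{eq:moments}). Taking for $\varphi$ the entries of $x$ and of $xx^T$ gives (\ref{eq:mean}) and (\ref{eq:cov}).

The map $m(\mu,t)=\int_Gx\rho\,dk$ is $C^1$. By the third identity, its derivative along $\exp(\tau\omega)\mu$ is $-A\omega$. The implicit function theorem gives the curve in (b). If $\mu$ and $A^{-1}$ stay bounded as $t\uparrow t_1<T$, then so does $\omega=A^{-1}\partial_tm$. In that case $\mu(t)$ converges to a mean with $A$ invertible, and the curve extends.

For (c), note that $\exp(\partial D)$ is at a positive distance from $e$. As $t\downarrow0$, Lemma \ref{lem:log} therefore gives $m\to\log\mu^{-1}$ and $A\to J_r^{-1}(\log\mu^{-1})$, uniformly for $\mu$ near $e$. Apply the implicit function theorem at $(e,0)$, with $t$ as a continuous parameter.
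\end{proof}

For $H=H(t)$, deleting all integrals over $\partial D$ gives Theorem 4 and Corollary 4.1 of \cite{YJC}. We call the result of this deletion the \emph{boundary-free equations}.

The bundle groups with $n\ge4$ have equality in (\ref{eq:nonres}) on part of $\partial D_K$. Their low moments still obey the same equations.

\begin{prop}\label{prop:bundle}
On the tangent and cotangent bundle groups of $SO(n)$ and $SE(n)$, $n\ge4$, Theorem \ref{thm:exact} holds with $\varphi$ restricted to degree at most three.
\end{prop}
\begin{proof}
See Appendix \ref{app:green}.
\end{proof}

\subsection{Groups on which the flux vanishes}

\begin{theorem}\label{thm:top}
\begin{enumerate}
\item[(a)] For an admissible group $G$, the following are equivalent: $G$ is simply connected; $\sigma=0$; the boundary-free equations hold for every regular solution along every $C^1$ curve of means. If $G$ is not simply connected, the boundary-free covariance equation fails for Brownian motion at every sufficiently small $t>0$.
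\item[(b)] Let $G$ be any connected Lie group, and let $\psi:G\to\fg$ satisfy $\exp\psi(g)=g$ almost everywhere. If $\psi$ and its distributional derivatives $X_i\psi$ are locally integrable functions, then $G$ is simply connected.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:top}.
\end{proof}

By (a), there is no flux on $SU(n)$, or on $Spin(n)$ for $n\ge3$, although the logarithm is discontinuous on these groups. By (b), when $G$ is not simply connected, no other branch of the logarithm permits integration by parts without a singular term.

\subsection{Propagation for all time}

\begin{theorem}\label{thm:global}
Let $G$ be exponential. Let $g_t$, $t\ge0$, solve (\ref{eq:sde}), with $a$ and $b$ bounded on $G\times[0,T]$ for each $T$. Assume $\E e^{c|g_0|}<\infty$ for all $c$. Then, for every $t\ge0$, $g_t$ has exactly one mean $\mu(t)$, and $\langle J_r^{-1}\rangle$ is invertible there. The curve $\mu$ is $C^1$, and the boundary-free equations hold on $[0,\infty)$.
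\end{theorem}
\begin{proof}
See Appendix \ref{app:global}.
\end{proof}

Here the noise may be degenerate and $g_t$ need not have a density. The conclusion does not extend to any other admissible group. Indeed, if $K\ne\{e\}$ and $g_0$ is uniformly distributed on $K$, then every point of $K$ is a mean of $g_0$.

\subsection{Approximate propagation by moments of any order}

Now let $G$ be any connected Lie group. Replace $H$ by $\varepsilon H$ in (\ref{eq:sde}) and take $g_0=e$. The \emph{closure of order $2n$} has as unknowns a curve $\hat\mu(t)$ and numbers $\hat M_\alpha(t)$, indexed by multi-indices with $2\le|\alpha|\le2n$. Put $\hat M_0=1$, and $\hat M_\alpha=0$ for $|\alpha|=1$. For a power series $w=\sum w_\alpha x^\alpha$, let $\langle w\rangle_{2n}=\sum_{|\alpha|\le2n}w_\alpha\hat M_\alpha$. With coefficients centered at $\hat\mu$, the equations are
\begin{equation}\label{eq:closure}
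\omega=\dot{\hat\mu}\hat\mu^{-1}=\langle J_r^{-1}\rangle_{2n}^{-1}\langle\beta\rangle_{2n},\qquad
\frac{d\hat M_\alpha}{dt}=\langle\cG x^\alpha\rangle_{2n},\qquad \cG=\cL^c-\omega_iY_i.
\end{equation}
They start from $\hat\mu=e$ and zero moments. The second moments form the matrix $\hat\Sigma$.

A general group has no global logarithm. We therefore fix a Borel map $\psi:G\to\fg$ with $\psi(\exp x)=x$ for $|x|<r_0$, and define means and covariances with $\psi$ in place of $\log$. Suppose that $g_t$ and the noise-free solution $\gamma(t)$ exist on $[0,T]$, and assume the following.
\begin{enumerate}
\item[(A1)] For $t\le T$, the maps $x\mapsto h(\exp(x)\gamma(t),t)$ and $x\mapsto H(\exp(x)\gamma(t),t)$ extend holomorphically to the complex ball $|x|<r_0$, where they are bounded by $B$.
\item[(A2)] $\E|\psi(g_t\mu^{-1})|^4\le B$ whenever $t\le T$ and $|\mu\gamma(t)^{-1}|\le r_0$.
\end{enumerate}
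Condition (A2) is automatic for bounded $\psi$. It also holds for $\psi=\log$ on an admissible group when $a$ and $b$ are bounded, by Lemma \ref{lem:log}(a) and (\ref{eq:expmom}) below.

\begin{theorem}\label{thm:closure}
Under (A1) and (A2), there are $c_0,c,C>0$, depending only on $G$, its basis, $r_0$, $B$ and $T$, with the following property. If $n\ge1$ and $n\varepsilon^2\le c$, then (\ref{eq:closure}) has a unique solution on $[0,T]$. For $t\le T$, every mean $\mu$ of $g_t$ with $|\mu\gamma(t)^{-1}|\le c_0$, and its covariance $\Sigma$, satisfy
\begin{equation}\label{eq:error}
|\mu\hat\mu(t)^{-1}|+\|\Sigma-\hat\Sigma(t)\|\le(Cn\varepsilon^2)^{n+1}.
\end{equation}
Such a mean exists if $\mu\mapsto\E\psi(g_t\mu^{-1})$ is continuous. For $H=H(t)$, the second-order formula of \cite[Theorem 5]{YJC} also satisfies (\ref{eq:error}) with $n=1$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:closure}.
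\end{proof}

Because $C$ does not depend on $n$, we can use the classical device of truncating near the smallest term.

\begin{corollary}\label{cor:exp}
In Theorem \ref{thm:closure}, let $c_1=\min\{c,1/(3C)\}$, $\varepsilon^2\le c_1$ and $n=\lfloor c_1/\varepsilon^2\rfloor$. Then the error is at most $e^{-c_1/\varepsilon^2}$.
\end{corollary}
\begin{proof}
We have $Cn\varepsilon^2\le1/3$ and $n+1\ge c_1/\varepsilon^2$.
\end{proof}

\section{Propagating Uncertainty for Rotations}\label{sec:rot}

\subsection{The flux on $SO(3)$}

In the standard basis, $D$ is the ball of radius $\pi$. On its boundary, $x=\pi\nu$, $J_l^{-1}v=(\nu\cdot v)\nu-\frac\pi2\nu\times v$ and $d\sigma=4\,d\nu$, where $d\nu$ is area on the unit sphere. The functions $\rho$, $q$ and $a^c$ are even in $\nu$, since $\exp(\pi\nu)=\exp(-\pi\nu)$. After the odd terms are removed, (\ref{eq:mean}) and (\ref{eq:cov}) become
\begin{gather}
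\Big(\langle J_r^{-1}\rangle-4\pi\!\int\!\rho\,\nu\nu^Td\nu\Big)\omega
=\langle\beta\rangle-\pi\!\int\!\big[4\nu\nu^Tq-\rho\,\nu\times(a^c\nu)\big]d\nu,\\
\dot\Sigma=\big\langle\sym[(\beta-J_r^{-1}\omega)x^T]+J_l^{-1}a^cJ_l^{-T}\big\rangle-4\pi\!\int\!\rho\,(\nu^Ta^c\nu)\,\nu\nu^Td\nu.\label{eq:so3cov}
\end{gather}
The subtracted matrix is positive semidefinite. Along the true mean, the boundary-free equation can therefore only overestimate $\dot\Sigma$.

The rigid-body model of \cite{YJC} lives on $SO(3)\times\R^3$. Its drift is polynomial in the angular momentum $\ell$, so (A1) holds for a continuous applied torque. The gyroscopic term is orthogonal to $\ell$, so It\^o's formula for $|\ell|^4$ and Gronwall's inequality give (A2). The second-order formula thus has error $O(\varepsilon^4)$ for that model.

\subsection{Brownian motion and sharpness}

Consider Brownian motion on $SO(3)$ and its lift to $SU(2)$. By symmetry, $e$ is a mean on both groups. By the classical formula for the heat kernel of $SU(2)$ \cite{schulman}, the angle $\theta=|x|\in[0,2\pi]$ of the lift has density
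\begin{equation}\label{eq:heat}
p_t(\theta)=\sqrt{8/\pi}\;t^{-3/2}e^{t/8}\sin\frac\theta2\sum_{l\in\mathbb Z}(\theta+4\pi l)\,e^{-(\theta+4\pi l)^2/(2t)}.
\end{equation}
The angle on $SO(3)$ is $\min(\theta,2\pi-\theta)$, so $16\pi\rho=2p_t(\pi)$ on $\partial D$. The flux in (\ref{eq:so3cov}) therefore has trace $2\pi p_t(\pi)$. This is asymptotic to $2(2\pi/t)^{3/2}e^{-\pi^2/(2t)}$ as $t\downarrow0$. It is about $0.26$ at $t=1$ and tends to $2$ as $t\to\infty$. For comparison, $\tr\dot\Sigma(0)=3$.

\begin{prop}\label{prop:sharp}
\begin{enumerate}
\item[(a)] For each $n$, the power $\varepsilon^{2n+2}$ in (\ref{eq:error}) cannot be increased.
\item[(b)] Suppose that the covariance returned by a method depends only on the Lie algebra, the time, $\varepsilon$, and Taylor coefficients of $h$ and $H$. For $h=0$, $H=I$, $t=1$ and small $\varepsilon$, its error in operator norm is at least $\varepsilon e^{-\pi^2/(2\varepsilon^2)}$ on one of $SO(3)$ and $SU(2)$.
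\end{enumerate}
\end{prop}
\begin{proof}
For (a), take $dx=\sin^{2n+2}(x)\,dt+\varepsilon\,dW$ on $\R$. The closure gives $\hat\mu\equiv0$. Gronwall's inequality shows that $x_t/\varepsilon\to W_t$. By Fatou's lemma, the true mean $\int_0^T\E\sin^{2n+2}(x_t)\,dt$ is at least a positive multiple of $\varepsilon^{2n+2}$ for small $\varepsilon$.

For (b), the method returns the same matrix on both groups. By (\ref{eq:heat}) and Laplace's method, the traces of the two true covariances differ by
\[
4\pi\int_\pi^{2\pi}(\theta-\pi)\,p_{\varepsilon^2}(\theta)\,d\theta\sim8\sqrt{2/\pi}\;\varepsilon e^{-\pi^2/(2\varepsilon^2)}.
\]
One of the two errors is at least a sixth of this difference, and $8\sqrt{2/\pi}>6$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For regular solutions on admissible groups, the exact propagation equations contain a flux through the cut locus. The flux can always be omitted if and only if the group is simply connected. Under (A1) and (A2), moment closure of growing order reaches exponential accuracy for small noise, and no method based on local data can improve on this form of error.

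Two questions remain. Theorem \ref{thm:exact} and Proposition \ref{prop:bundle} do not cover every unimodular group with a surjective exponential map. Remark \ref{rem:jet} shows that some restriction is necessary, but we have not identified the largest possible class. We have also not determined the best constant in the exponent of Corollary \ref{cor:exp}.

\appendices

\section{Proof of Lemma \ref{lem:log}}\label{app:log}

Below, $P$ denotes a bound of the form $C(1+|x|)^C$, and $F_1(z)=(F(z)-1)/z$.

\emph{The spectrum on $\fs$.} Choose ideals $\fs=\fs_0\supset\fs_1\supset\dots\supset0$ of $\fg$ with irreducible quotients $V_i=\fs_i/\fs_{i+1}$. Each $V_i$ is abelian because $\fs$ is solvable. The ideal $[\fg,\fs]$ acts as zero on every irreducible finite-dimensional $\fg$-module \cite[\S5.3]{bourbaki}. Hence $\fs$ acts on $V_i$ by commuting module endomorphisms. By Schur's lemma these are real or complex scalars $\lambda_i(x_S)$. Since $S$ is exponential,
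\begin{equation}\label{eq:roots}
\lambda_i=(1+\mathrm{i}\kappa_i)\ell_i,
\end{equation}
with $\kappa_i\in\R$ and $\ell_i$ a real linear form.

For a $K$-invariant inner product on $V_i$, Hermitian in the complex case, $\ad_x|_{V_i}$ is skew-adjoint plus a scalar. It is therefore normal. For $x\in\overline D$, its eigenvalues are $\mathrm{i}\theta+\lambda_i(x_S)$ and their conjugates, where $|\theta|\le\theta_0<2\pi$ by (\ref{eq:nonres}). Such a number is close to $\mathrm i\theta$ when $\ell_i(x_S)$ is small, and otherwise its real part is bounded away from zero. So the spectrum of $\ad_x|_\fs$ stays a fixed distance from $2\pi\mathrm{i}\mathbb Z\setminus\{0\}$, the set of poles of $F$ and $F_1$.

Away from these poles $F_1$ is bounded, so $F_1(\ad_x|_{V_i})$ is bounded on $\overline D$. Moreover $\|F(\ad_x|_\fs)\|\le P$. To see this, use Cauchy's formula on the boundary of a fixed small neighborhood of the spectrum, and bound the resolvent by Cramer's rule.

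\emph{Part (a).} For $z$ in an abelian ideal,
\begin{equation}\label{eq:abel}
\exp(y+z)=\exp(y)\exp(J_r(y)z),
\end{equation}
because $J_r(y+\tau z)z=J_r(y)z$ for all $\tau$. For $y\in\overline D$, $J_r(y)$ is invertible on each $V_i$. Apply (\ref{eq:abel}) successively in the groups $G/\exp\fs_{i+1}$. It follows that, for each $x_K\in\overline D_K$, the map $x_S\mapsto\exp(x_K+x_S)$ is a diffeomorphism onto $\exp(x_K)S$. In $K$, the exponential maps $D_K$ diffeomorphically onto the complement of the cut locus, and the cut locus is null. This proves the first claim.

Multiplication $K\times S\to G$ is an isometry for the right-invariant metrics. So $\exp x_K$ can be joined to $\exp x$, within its coset, by a unit-speed path of length at most $|\exp x|$. The lift of this path solves $x'=F(\ad_x|_\fs)v$, with $v(\tau)\in\fs$ and $|v|=1$.

In $\fg/\fs_{i+1}$, write $x=y+z$, with $z\in V_i$ and $y$ in a fixed complement of $V_i$ that contains $\fk$. Since $[\fg,\fs]$ and $V_i$ act trivially on $V_i$, induction gives $\ad_{y+z}^lv=\ad_y^lv+\ad_y^{l-1}[z,v]$ for $l\ge1$. By polynomial interpolation of $F$,
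\[
F(\ad_{y+z})v=F(\ad_y)v+F_1(\ad_y|_{V_i})[z,v].
\]
Thus $|z'|\le C|z|+C(1+|y|)^C$. Gronwall's inequality and induction on $i$ give $|x(\tau)|\le Ce^{C\tau}$.

\emph{Part (b).} The determinant $|J|$ is the product of $|(1-e^{-z})/z|$ over the eigenvalues $z$ of $\ad_x$. The factors from $\fs$ are positive and at most $\max(1,\|\Ad(\exp x)^{-1}\|)$. The factors from $\fg/\fs$ are at most one, and they are positive if $\delta>0$. When $\delta<2\pi$, the two factors with $z=\pm\mathrm{i}(2\pi-\delta)$ are each at most $\delta/\pi$. This proves (b).

\emph{Part (c).} Let $R_\pm=(\ad_x\mp2\pi\mathrm{i})^{-1}$. The block triangular form of $\ad_x$ on $\fk\oplus\fs$ gives $\|R_\pm\|\le P/\delta$. Let $\mathcal A$ be the algebra of smooth functions on $D$ that are polynomially bounded together with each derivative. Say that a function has \emph{order $l$} if it is a polynomial of degree at most $l$ in the entries of $R_\pm$, with coefficients in $\mathcal A$.

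Subtract from $F$ and $F_1$ their simple poles at $\pm2\pi\mathrm{i}$, and use Cauchy's formula as above. This shows that the entries of $F(\ad_x)$ and $F_1(\ad_x)$ have order one. So $X_i$ and $Y_i$ map $\mathcal A$ to functions of order one.

Next, $X_i$ differentiates in the direction $e_i+[x,w]$, where $w=F_1(\ad_x)e_i$. Therefore
\[
X_iR_\pm=-R_\pm\ad_{e_i}R_\pm+[R_\pm,\ad_w],
\]
which has order two. By (\ref{eq:F}), the same formula holds for $Y_i$ with $w+e_i$ in place of $w$. Each invariant field thus raises the order by at most one, and (c) follows. \hfill$\square$

\section{Proofs of Lemma \ref{lem:green} and Proposition \ref{prop:bundle}}\label{app:green}

\emph{Lemma \ref{lem:green}.} By Lemma \ref{lem:log}(a), a rapidly decreasing function is $O((1+|x|)^{-l})$ on $\overline D$ for every $l$. The derivatives $Y_iu$ are rapidly decreasing, because $Y_i=(\Ad(k)e_i)_jX_j$. By Lemma \ref{lem:log}(b,c), for every $l$,
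\begin{equation}\label{eq:dom}
\big(|(V_iw)u|+|w\dv(uV_i)|\big)|J|\le C_l(1+|x|)^{-l},\qquad |wu|\,|J|\le C_l\,\delta\,(1+|x|)^{-l}.
\end{equation}

For $0<\tau<1$, the convex set $\tau D$ is $\Ad(G)$-invariant. At almost every boundary point, its normal $\nu$ is therefore orthogonal to the range of $\ad_x$. This range contains the ranges of $J_l^{-1}-I$ and $J_r^{-1}-I$. So the normal component of $V_i$ is $\nu_i$.

On the closure of $\tau D$, the field $wu|J|V_i$ is $C^1$ and decays faster than every power of $|x|$. The Euclidean divergence theorem gives the asserted identity with $\tau D$ in place of $D$. Parametrize $\partial(\tau D)$ by $\tau x$ with $x\in\partial D$, and let $\tau\uparrow1$. By (\ref{eq:dom}), dominated convergence applies on both sides. The boundary integrand converges by continuity where $\delta>0$. It tends to zero on $\{\delta=0\}$, which is a $\sigma$-null set.

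\emph{Proposition \ref{prop:bundle}.} Write $G=G_0\ltimes V$, where $G_0$ is $SO(n)$ or $SE(n)$, with domain $D_0$. An element $y\in\fg_0$ acts on $V$ by $\varpi(y)=\ad_y$ or $-\ad_y^T$. Use the coordinates $(y,p)\in D_0\times V$ for $k=\exp(p)\exp(y)$. Then
\[
\log k=y+F(\varpi(y))p,\qquad dk=|J_0(y)|\,dy\,dp,\qquad |(y,p)|\le Ce^{C|k|}.
\]
The invariant fields of $G$ are sums of invariant fields of $G_0$ and fields along $V$ whose coefficients are polynomially bounded with all derivatives. If $\varphi$ has degree at most three, then $\varphi(\log k)$ has order three in the sense of Appendix \ref{app:log}, and each field raises the order by at most one. Since $|J_0|\le C\delta^2$, the bounds (\ref{eq:dom}) hold in these coordinates with an extra factor $\delta^{-3}$.

We have $\delta(\tau y)\ge\delta(y)$. So the preceding proof applies if $\delta^{-3}$ is integrable on $D_K$ and $\delta^{-2}$ is integrable on $\partial D_K$. Let $\theta_1\ge\theta_2$ be the two largest rotation angles. Then $\delta=(\pi-\theta_1)+(\pi-\theta_2)$. The density in Weyl's integration formula is at most $C(\theta_1-\theta_2)^2\le C\delta^2$. Hence $\{\delta<r\}$ has volume $O(r^4)$ in $D_K$, and area $O(r^3)$ in $\partial D_K=\{\theta_1=\pi\}$. Both integrals converge, and the proof of Theorem \ref{thm:exact} is unchanged. \hfill$\square$

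\section{Proof of Theorem \ref{thm:top}}\label{app:top}

\emph{Part (a).} Since $S$ is contractible, $G$ is simply connected exactly when $K$ is. In that case $\delta=0$ on $\partial D$. Then $\sigma=0$ by Lemma \ref{lem:log}(b), and Theorem \ref{thm:exact} gives the boundary-free equations.

Conversely, suppose $\sigma=0$. Then $\delta=0$ on $\partial D_K$ by continuity, so $D_K$ is the whole convex set $\{y\in\fk:\delta(y)>0\}$. As $D_K$ is bounded, $\fk$ has trivial center. The universal cover of $K$ is therefore compact and has the same domain $D_K$. It has the same volume as $K$, so the covering has one sheet.

Now suppose $\sigma\ne0$. Take Brownian motion, the curve of means from Theorem \ref{thm:exact}(c), and $\varphi=|x_K|^2$. The function $\varphi(\log k)$ is the squared distance from $e$ of the $K$-component of $k$, which is Lipschitz on $G$. It can be integrated by parts once without a boundary term. Comparison with Lemma \ref{lem:green} gives $\int_{\partial D}\varphi u\nu_i\,d\sigma=0$ for every $u$ allowed there. So the first term of (\ref{eq:flux}) integrates to zero.

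Since $\varphi$ is $\Ad(G)$-invariant, $J_l^{-T}\nabla\varphi=\nabla\varphi=2x_K$. Thus
\[
\Phi(|x_K|^2)=\int_{\partial D}\rho\;\nu\cdot x_K\,d\sigma>0,
\]
because $\rho>0$ and $0$ is an interior point of the convex set $D_K$. The trace of the $\fk$-block of the boundary-free covariance equation is therefore false.

\emph{Part (b).} Let $c:\R/\mathbb Z\to G$ be a smooth loop. Choose smooth maps $\psi_l\to\psi$ in $W^{1,1}_{\rm loc}$. For a relatively compact open set $U\neq\emptyset$, Fubini's theorem and left invariance give
\[
\int_U\|(\psi_l-\psi_{l'})(c(\cdot)g)\|_{W^{1,1}(\R/\mathbb Z)}\,dg\to0\qquad(l,l'\to\infty).
\]
Pass to a rapidly converging subsequence. For almost every $g\in U$, the loops $\psi_l(c(\cdot)g)$ then converge uniformly to a continuous loop $y$ in $\fg$, equal to $\psi(c(\cdot)g)$ almost everywhere. By continuity, $\exp y(\tau)=c(\tau)g$ for all $\tau$. Contracting $y$ in $\fg$ contracts $c$. \hfill$\square$

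\section{Proof of Theorem \ref{thm:global}}\label{app:global}

\emph{A scalar inequality.} Let $\ell$ be an integrable real random variable with $\E\ell=0$, and let $\lambda=(1+\mathrm{i}\kappa)\ell$. Since $F(-z)=\frac z2+\frac z2\coth\frac z2$,
\begin{equation}\label{eq:nonzero}
\operatorname{Re}\frac{\E F(-\lambda)}{1+\mathrm{i}\kappa}=\E\,\frac{\ell\sinh\ell}{2(\cosh\ell-\cos\kappa\ell)}>0.
\end{equation}
At $\ell=0$ the integrand is $1/(1+\kappa^2)$. In particular $\E F(-\lambda)\neq0$.

\emph{Existence and uniqueness.} We show that a random element $g$ has a unique mean if $\E|\log(g\mu^{-1})|<\infty$ for all $\mu$. We solve one layer at a time, as is done for nilpotent groups in \cite{PA,clausel}.

Let $V$ be a minimal nonzero ideal. It is abelian, and $\fg$ acts on it by a scalar $\lambda$ of the form (\ref{eq:roots}). By induction on the dimension, the image of $g$ in $G/\exp V$ has a unique mean. Let $\mu_0$ be a lift of it, and put $x=\log(g\mu_0^{-1})$. Then $\E x\in V$, so $\E\lambda(x)=0$. Every mean of $g$ has the form $\mu=\exp(v)\mu_0$ with $v\in V$. By (\ref{eq:abel}),
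\[
\E\log(g\mu^{-1})=\E x-\E[F(-\lambda(x))]\,v.
\]
By (\ref{eq:nonzero}), this vanishes for exactly one $v$.

\emph{Moments.} Take a smooth compactly supported probability density $\chi$, and let $d(g)=\int\chi(u)|u^{-1}g|\,du$. Then $d(g)-|g|$ is bounded. Left invariance gives
\[
X_id(g)=\int(X_i\chi)(u)\big(|u^{-1}g|-|g|\big)\,du,
\]
and a similar formula holds for second derivatives. All these derivatives are bounded. So $d(g_t)$ is an It\^o process with bounded coefficients, and
\begin{equation}\label{eq:expmom}
\E\sup_{t\le T}e^{c|g_t|}<\infty\qquad\text{for all }c,T.
\end{equation}
This step is valid on every connected Lie group.

\emph{The equations.} Here $\delta=2\pi$. By Lemma \ref{lem:log}, $\varphi\circ\log$ is smooth, and its invariant derivatives grow at most exponentially. By It\^o's formula and (\ref{eq:expmom}), $\E\varphi(\log(g_t\mu^{-1}))$ is $C^1$ in $(\mu,t)$ and satisfies (\ref{eq:moments}) with $\Phi=0$.

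The matrix $\langle J_r^{-1}\rangle$ preserves the ideals $\fs_i$ and acts on $V_i$ by the scalar $\E F(-\lambda_i(x))$. At the mean, these scalars are nonzero by (\ref{eq:nonzero}). So the matrix is invertible. The implicit function theorem and uniqueness show that $\mu(t)$ is $C^1$ on $[0,\infty)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:closure}}\label{app:closure}

We center the true process at the computed curve $\hat\mu$. The true and computed moments then solve the same linear system, up to a small defect. Put $s=n\varepsilon^2\le c$. No constant below depends on $n$ or $\varepsilon$, and $c\le1$ is chosen last.

\emph{Step 1: coefficient bounds.} In exponential coordinates,
\[
\cG=v\cdot\nabla+\tfrac12\varepsilon^2\Gamma_{ij}\partial_i\partial_j,\qquad v=\beta-J_r^{-1}\omega,\qquad\Gamma=J_l^{-1}H^c(H^c)^TJ_l^{-T}.
\]
By (A1), analyticity of the group law and Cauchy's estimates, there is a small $r\in(0,1)$ with the following property. If $|\hat\mu\gamma^{-1}|\le r$, then each entry $w$ of $\beta$, $J_r^{-1}$ and $\Gamma$ satisfies $\sum|w_\alpha|r^{|\alpha|}\le C$.

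Suppose in addition that $|\hat M_\alpha|\le u^{\lceil|\alpha|/2\rceil}$ for all $\alpha$, where $s\le u\le u_0$ and $u_0\le r^2/4$ is a small constant. Then $\langle w\rangle_{2n}=w(0)+O(u)$. Since $J_r(0)=I$ and $\beta(0)=h(\hat\mu,t)+O(\varepsilon^2)$, the matrix in (\ref{eq:closure}) is invertible and
\begin{equation}\label{eq:v0}
\omega=h(\hat\mu,t)+O(u),\qquad v(0)=O(u).
\end{equation}

Expand $\cG x^\alpha=\sum_\eta c_{\alpha\eta}x^\eta$, where $1\le k=|\alpha|\le2n+1$. Only degrees $|\eta|\ge k-2$ occur. The drift contributes a factor at most $k$, and it reaches degree $k-1$ only through $v(0)$. The diffusion contributes a factor at most $\varepsilon^2k^2\le3ku$. So there is a constant $L$ with
\begin{equation}\label{eq:coef}
\sum_{|\eta|=k+j}|c_{\alpha\eta}|\le
\begin{cases}Lku,&j=-2,-1,\\ Lkr^{-j},&j\ge0.\end{cases}
\end{equation}

\emph{Step 2: a comparison principle.} Set $\Lambda=10L/r+2$, $u(t)=se^{\Lambda t}$ and $R(t)=\frac r2e^{\Lambda(t-T)}$. Take $c$ so small that $u(T)\le\min(u_0,R(0)^2)$. We use two families of weights,
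\begin{equation}\label{eq:weights}
w_k=(\kappa u)^{\lceil k/2\rceil}\qquad\text{and}\qquad w_k=\vartheta R^k,
\end{equation}
where $\kappa\ge1$, $\kappa u(T)\le r^2/4$ and $\vartheta>0$.

For the first family, $uw_{k+j}\le w_k$ when $j=-1,-2$, and $w_{k+j}\le(\kappa u)^{\lfloor j/2\rfloor}w_k$ when $j\ge0$. For the second, use $u\le R^2$ and $R\le r/2$. Summing geometric series in (\ref{eq:coef}) gives, in both cases,
\[
\sum_\eta|c_{\alpha\eta}|w_{|\eta|}+kw_k\le\Big(\frac{5L}r+1\Big)kw_k\le\dot w_k.
\]

Consider an interval $[0,t_1]$ on which (\ref{eq:coef}) holds with $u=u(t)$. Let $m\le2n+1$, let $y_0$ be a constant with $|y_0|\le w_0$, and suppose that
\begin{equation}\label{eq:linear}
\dot y_\alpha=\sum_{|\eta|\le m}c_{\alpha\eta}y_\eta+d_\alpha,\qquad y_\alpha(0)=0,\qquad1\le|\alpha|\le m.
\end{equation}
We claim that if $|d_\alpha|\le|\alpha|w_{|\alpha|}$ for all these $\alpha$, then $|y_\alpha|<w_{|\alpha|}$ on $[0,t_1]$. Indeed, up to a first time of equality we would have $|\dot y_\alpha|\le\dot w_{|\alpha|}$. Integration would give $|y_\alpha|\le w_{|\alpha|}-w_{|\alpha|}(0)$ at that time, a contradiction.

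\emph{Step 3: existence of the closure.} The system (\ref{eq:closure}) has a unique local solution. Its moments satisfy (\ref{eq:linear}) with $m=2n$ and $d=0$. For $|\alpha|=1$, this is the equation $\langle v\rangle_{2n}=0$ that defines $\omega$.

Step 1 applies as long as $|\hat\mu\gamma^{-1}|\le r$ and $|\hat M_\alpha|\le u(t)^{\lceil|\alpha|/2\rceil}$. Step 2, with $\kappa=1$, keeps the moment inequalities strict for $\alpha\ne0$. By (\ref{eq:v0}), $z=\log(\hat\mu\gamma^{-1})$ satisfies
\[
\dot z=J_l^{-1}(z)\omega-J_r^{-1}(z)h(\gamma,t)=O(|z|+u).
\]
Hence $|z|\le Cs<r$. The solution therefore extends to $[0,T]$, and (\ref{eq:v0}) and (\ref{eq:coef}) hold throughout.

\emph{Step 4: the true moments.} Let $x_t$ be the local logarithm of $g_t\hat\mu(t)^{-1}$, stopped at the first time $\tau$ at which $|x_t|=r/2$. Before $\tau$, its generator is $\cG$. Put $U=u(T)$ and let $1\le p\le2n+2$. We have $\varepsilon^2p\le4U$, and $|v(x)|\le C(U+|x|)$ for $|x|\le r/2$. Thus $\cG(|x|^2+U)^p\le Cp(|x|^2+U)^p$ on this ball. The inequalities of Gronwall and Markov give
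\begin{equation}\label{eq:tails}
\E|x_t|^{2p}\le(Cs)^p,\qquad\mathbb P(\tau\le t)\le(Cs)^{2n+2}.
\end{equation}

Let $M_\alpha=\E x_t^\alpha$, so that $\dot M_\alpha=\E[1_{t<\tau}(\cG x^\alpha)(x_t)]$ for almost every $t$. By (\ref{eq:coef}), the homogeneous part of degree $l$ of $\cG x^\alpha$ is bounded by $Lk(|x|/r)^l$. Let $Q_\alpha$ be the sum of these parts for $l\le2n+1$. Then
\[
\big|1_{t<\tau}(\cG x^\alpha)(x_t)-Q_\alpha(x_t)\big|\le2Lk\,(2|x_t|/r)^{2n+2}.
\]
For $t<\tau$ this bounds the tail of the series. For $t\ge\tau$ it bounds $Q_\alpha$ on the sphere $|x|=r/2$.

By (\ref{eq:tails}), $M$ solves (\ref{eq:linear}) with $m=2n+1$ and $|d_\alpha|\le k(C_1s)^{n+1}$, for some $C_1\ge1$. The first weights in (\ref{eq:weights}), with $\kappa=C_1$, now give
\begin{equation}\label{eq:odd}
|M_\alpha|\le(Cs)^{n+1}\qquad\text{for }|\alpha|=2n+1.
\end{equation}
This gains half a power of $s$ over the bound on absolute moments.

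\emph{Step 5: the difference.} Move the terms with $|\eta|=2n+1$ into the defect. By (\ref{eq:coef}) and (\ref{eq:odd}), $y=M-\hat M$ solves (\ref{eq:linear}) with $m=2n$, $y_0=0$ and $|d_\alpha|\le k(C_2s)^{n+1}$. Use the second weights, with $\vartheta=(C_2s)^{n+1}R(0)^{-2n}$. They give $|y_\alpha|\le\vartheta$, and in particular
\begin{equation}\label{eq:diff}
|\E x_t|+\|\E x_tx_t^T-\hat\Sigma(t)\|\le(Cs)^{n+1}.
\end{equation}

\emph{Step 6: the true mean.} Fix a small $c_0$, and let $\mu=\exp(z)\hat\mu(t)$ with $|z|\le3c_0$. For small $c$, this includes every $\mu$ with $|\mu\gamma(t)^{-1}|\le c_0$. On $\{\tau>t\}$, the Baker--Campbell--Hausdorff formula gives
\[
\psi(g_t\mu^{-1})=x_t-z+O(|x_t||z|).
\]
By (A2), (\ref{eq:tails}) and the Cauchy--Schwarz inequality, the event $\{\tau\le t\}$ contributes at most $(Cs)^{n+1}$ to the first two moments of $\psi(g_t\mu^{-1})$. Together with (\ref{eq:diff}), this yields
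\begin{align*}
|\E\psi(g_t\mu^{-1})+z|&\le(Cs)^{n+1}+C\sqrt s\,|z|,\\
\|\E[\psi\psi^T(g_t\mu^{-1})]-\hat\Sigma(t)\|&\le(Cs)^{n+1}+C|z|.
\end{align*}
If $\mu$ is a mean and $c$ is small, the first inequality gives $|z|\le2(Cs)^{n+1}$. The second then gives (\ref{eq:error}).

The first inequality also shows that $z\mapsto z+\E\psi(g_t\mu^{-1})$ maps the ball $|z|\le c_0/2$ into itself. When this map is continuous, Brouwer's theorem provides a fixed point, and hence a mean.

Finally, the formula of \cite[Theorem 5]{YJC} is (\ref{eq:closure}) with $n=1$, except that $\omega$ is replaced by its expansion to first order in $\hat\Sigma$. Estimate (\ref{eq:v0}) is unchanged, and $\langle v\rangle_2=O(\|\hat\Sigma\|^2)=O(u^2)$. This defect in the equations with $|\alpha|=1$ is within the bounds used in Steps 3 and 5, so the same proof applies. \hfill$\square$

\end{document}
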